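# On the support of the limiting spectral distribution for processes with several time lags

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 60B20, 62H12, 47B36, 47A10

**Keywords:** Eigenvalues of covariance matrices; lead-lag networks; Cantor spectrum; block Jacobi matrices; time lag estimation

## Abstract

We study finitely many Gaussian processes whose increments are correlated at finitely many time lags, with piecewise constant coefficients. Along grids that are asymptotically aligned with the lags, the covariance matrices of the increments have a limiting spectral distribution. When the total lags of the cycles of the lead-lag network form a group of rank two, we prove that the boundary of its support has Lebesgue measure zero. If moreover the coefficients are constant and the lags are non-resonant, the whole support has measure zero, whatever the correlations. For short lags and positive correlations, the limit then has a singular continuous part carried by a Cantor set. We apply this to a process that follows another with three short delays and positive weights. Near rationally independent delays, on a nearly aligned grid, and with a number of paths at least a large multiple of the dimension, three counts of sample eigenvalues give the delays exactly in grid units, with exponentially high probability.

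## 1. Introduction

When the dimension of a sample is comparable to its size, the spectrum of the sample covariance matrix is a blurred image of the population spectrum [18,21]. To know what the eigenvalues can reveal about a model, one must first understand its population spectrum.

Robert and Rosenbaum [20] did this for two Gaussian processes, one of which follows the other after a fixed delay. They found the limiting spectral distribution of the increments and estimated the delay from its second moment. Their covariance matrix splits asymptotically into blocks of size at most two. However, financial prices interact at several lags and in both directions [13,15]. The lead-lag relations then form a network with cycles, and an increment may be connected to arbitrarily many others.

We show that the rank of the group generated by the lags around these cycles governs the limit. In rank zero or one, piecewise constant coefficients give finitely many atoms. In rank two, almost every point of the support is an interior point. If the coefficients are also constant and the lags are non-resonant, the support is a null set. Three short, rationally independent delays between two assets are enough to produce infinitely many gaps. The numbers of eigenvalues below these gaps are integer combinations of the dimension and the delays, and they determine the delays locally.

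In rank two, the limit is the density of states of a lattice operator restricted to a strip of irrational slope. The closest earlier results thus come from the theory of quasicrystals. Spectrum of measure zero was proved for Sturmian Schrödinger operators in [7,23], using Kotani's theorem [16], and under Boshernitzan's recurrence condition in [10]. Scalar Jacobi matrices and metric tiling graphs are treated in [4,5]. On a strip, some Lyapunov exponents may vanish while others do not. Kotani and Simon [17] proved absence of reflection when all of them vanish, and Ge, Jitomirskaya and You [12] handled a partially hyperbolic case with two-dimensional centre. Both assume invertible hopping. Our theorems allow any width, singular hopping and every irrational slope.

Section 2 states the results on the limiting distributions. Section 3 deals with the estimation of the delays. All proofs are in Section 4.

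## 2. Limiting spectral distributions

### 2.1. Assumptions

Let $X^1,\dots,X^d$ be jointly Gaussian centred processes on $[0,1]$, called assets. They are joined by finitely many *links*. A link $e$ goes from an asset $a_e$ to an asset $b_e$, and has a lag $\theta_e\in\mathbb R$ and a weight $w_e(t)$. For $f\in L^2([0,1);\mathbb R^d)$, extended by zero, we assume

$$\operatorname{Var}\Big(\sum_a\int f_a\,dX^a\Big)=\sum_a\int v_af_a^2\,dt+2\sum_e\int w_e(t)f_{a_e}(t)f_{b_e}(t+\theta_e)\,dt=:\langle f,\mathcal Wf\rangle. \tag{2.1}$$

The coefficients $v_a,w_e$ are real right-continuous step functions with finitely many steps. Loops with non-zero lag are allowed. Links that pair the same increments are merged, and the network is connected.

A *walk* may use a link in either direction, and its *total lag* is the corresponding sum of the $\pm\theta_e$. The total lags of closed walks form a subgroup $\Gamma$ of $\mathbb R$. The *rank* of the network is the rank of $\Gamma$. The network is *non-resonant* if

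**(N)** no walk has total lag $1$, and no walk between two different assets has total lag $0$.

For instance, a network with $d+1$ links has rank two and satisfies (N) whenever $1$ and its lags are rationally independent.

Our main example is

$$dX_s=K\,dW_s,\qquad dY_s=\sum_{j=1}^3\rho_j\,dX_{s-\theta_j}+L\,dW'_s, \tag{2.2}$$

where $W,W'$ are independent two-sided Brownian motions, $K,L,\rho_j>0$ and $0<\theta_1<\theta_2<\theta_3$. There are links from $X$ to $Y$ with lags $\theta_j$ and weights $K^2\rho_j$, and loops at $Y$ with lags $\theta_j-\theta_i$ and weights $K^2\rho_i\rho_j$. If $1,\theta_1,\theta_2,\theta_3$ are rationally independent, the rank is two and (N) holds. With a single delay, (2.2) is the model of [20] with constant volatilities.

### 2.2. The covariance matrices

Let $\Sigma_p$ be the covariance matrix of the $dp$ variables $p^{1/2}(X^a_{i/p}-X^a_{(i-1)/p})$. As in [20], the grid has to be aligned with the lags. We let $p\to\infty$ along a sequence such that

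$$\max_e\operatorname{dist}(p\theta_e,\mathbb Z)\to0. \tag{2.3}$$

Such sequences exist by Dirichlet's theorem.

**Proposition 2.1.** *Under (2.3), the eigenvalue distribution of $\Sigma_p$ converges weakly to a compactly supported law $H_\infty$, which does not depend on the sequence. If the rank is at most one, $H_\infty$ has finite support.*

Our main results concern rank two.

**Theorem 2.2.** *If the network has rank two, the boundary of $\operatorname{supp}H_\infty$ has Lebesgue measure zero. Moreover, the absolutely continuous part of $H_\infty$ has positive density at Lebesgue almost every point of $\operatorname{supp}H_\infty$.*

So the support is either null or contains an interval. The next theorem decides between these cases under (N).

**Theorem 2.3.** *If the network has rank two, has constant coefficients and satisfies (N), then $\operatorname{supp}H_\infty$ has Lebesgue measure zero.*

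This is not merely because $H_\infty$ is atomic.

**Proposition 2.4.** *Let the network have rank two and constant coefficients, with positive weights. Then either $H_\infty$ has finite support or its continuous part is non-zero. The second case occurs if some connected subnetwork of rank two has $\sum|\theta_e|<1/4$.*

In the second case, under (N), the continuous part is singular and its support is a Cantor set.

Condition (N) cannot be omitted. Take one asset and two loops with the same weight $w$ and lags $\theta$ and $1-\theta$, with $\theta$ irrational. Each time $t$ is linked exactly to $t\pm\theta$ modulo $1$, so $H_\infty$ is the arcsine law on $[v-2|w|,v+2|w|]$. We do not classify the resonant networks whose support contains an interval, and we do not treat the support in rank three or more.

Adding a constant to the $v_a$ makes any form (2.1) positive, so both theorems are also statements in spectral theory. With lags $0,\theta,\theta-1$, Theorem 2.2 covers every real symmetric block Jacobi matrix whose entries are step functions sampled along an irrational rotation. Theorem 2.3 covers the strips of any irrational slope in the square and honeycomb lattices, for all but countably many widths.

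### 2.3. The sample covariance matrices

Let $S_p$ be the sample covariance matrix built from $n$ independent paths, with known zero mean. If (2.3) holds and $dp/n\to\gamma$, Silverstein's theorem [21] shows that its eigenvalue distribution converges almost surely to a law $F_\gamma$ determined by $\gamma$ and $H_\infty$.

**Proposition 2.5.** *Under the assumptions of Theorem 2.3, the Lebesgue measure of $\operatorname{supp}F_\gamma$ tends to zero as $\gamma\to0$. If $\operatorname{supp}H_\infty$ is infinite, the number of components of $\operatorname{supp}F_\gamma$ tends to infinity.*

## 3. Application: estimation of the delays

The estimator of [20] combines a spectral moment with volatility and correlation estimates, and has Gaussian fluctuations of order $1/p$. Other methods use the time order of the data [13,14]. Here we use the eigenvalues only, in the spirit of gap labelling [6] and exact separation [3].

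### 3.1. Construction of the estimator

In model (2.2), fix a reference parameter $\pi^0=(\theta^0,\rho^0,K^0,L^0)$ such that $1,\theta^0_1,\theta^0_2,\theta^0_3$ are rationally independent and $\sum_j\theta^0_j<1/4$. For $k\in\mathbb Z^3$, let $\Sigma(p,k)$ be the matrix $\Sigma_p$ for the parameter $(k/p,\rho^0,K^0,L^0)$.

**Proposition 3.1.** *For almost every $E\in\mathbb R$, there are $b_0(E)\in\mathbb Z$, $b(E)\in\mathbb Z^3$ and $\delta>0$ with the following property. If $|k/p-\theta^0|<\delta$, then $\Sigma(p,k)$ has no eigenvalue within $\delta$ of $E$, and it has exactly $b_0(E)p+b(E)\cdot k$ eigenvalues below $E$. The vectors $b(E)$ span $\mathbb R^3$.*

Choose $E_1,E_2,E_3$ with linearly independent $b(E_i)$, and define $\hat k$ by

$$b(E_i)\cdot\hat k=\#\{\text{eigenvalues of }S_p\text{ below }E_i\}-b_0(E_i)p,\qquad i=1,2,3.$$

### 3.2. Exact recovery

**Theorem 3.2.** *There is $\varepsilon>0$, depending on $\pi^0$, such that the following holds. If the true parameter is within $\varepsilon$ of $\pi^0$, if $|p\theta-k|\le\varepsilon$ for some $k\in\mathbb Z^3$, and if $p/n\le\varepsilon$, then*

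$$\mathbb P[\hat k=k]\ge1-2e^{-p}.$$

The result is local in the parameter. Within this neighbourhood, no estimate of $\rho$, $K$ or $L$ is required.

## 4. Proofs

The letters $c,c'$ stand for positive constants whose values may change.

### 4.1. Proof of Proposition 2.1

Let $\phi_a$ be the total lag of some walk from asset $1$ to asset $a$. The set of *sites* is $\mathcal L=\{(a,t):t\in\phi_a+\Gamma\}$. Given $x\in\mathbb R$, the site $(a,t)$ is *present* if $0\le x+t<1$.

Define a symmetric operator $J_x$ on $\ell^2(\mathcal L)$ as follows. Its diagonal entry at a present site is $v_a(x+t)$. Its entry between $(a_e,t)$ and $(b_e,t+\theta_e)$ is $w_e(x+t)$ if both sites are present. All other entries vanish. Then

$$J_{x+\xi}(u,v)=J_x(u+\xi,v+\xi),\qquad\xi\in\Gamma. \tag{4.1}$$

With $o_a=(a,\phi_a)$, put

$$\int f\,dH_\infty=\frac1d\sum_a\int_0^1f(J_{t-\phi_a})(o_a,o_a)\,dt.$$

Let $k_e$ be the integer nearest to $p\theta_e$. Up to a matrix of bounded rank and one of norm $o(1)$, $\Sigma_p$ has diagonal entries $v_a(i/p)$ and entries $w_e(i/p)$ between $(a_e,i)$ and $(b_e,i+k_e)$. Expand the trace of a power of this matrix over closed walks of the network. By (2.3), for large $p$, a given walk has $\sum\pm k_e=0$ if and only if its total lag is zero. The normalised trace is therefore a Riemann sum for the corresponding moment of $H_\infty$. The norms are bounded, so weak convergence follows.

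If the rank is at most one, $\Gamma$ is discrete and the number of present sites is bounded. Only finitely many matrices occur, hence finitely many eigenvalues. $\square$

### 4.2. Two lemmas in rank two

Take a basis $\alpha_0,\beta>0$ of $\Gamma$. The *column* of $u=(a,\phi_a+i\alpha_0+j\beta)$ is $\nu(u)=\lfloor i/r\rfloor$, where the integer $r$ is so large that links join only equal or adjacent columns. Translation by $\alpha=r\alpha_0$ raises columns by one, and translation by $\beta$ preserves them. From now on, translations are taken in $\mathbb Z\alpha+\mathbb Z\beta$. Let $m$ bound the number of present sites in a column.

The index $\omega$ stands for a point $x$ or a left limit $x-$. A site $(a,t)$ is *critical* at $x$ if $x+t$ is $0$, $1$ or a discontinuity of a coefficient, and $x$ is then a *jump*. A *box* is the restriction of some $J_\omega$ to the present sites of finitely many consecutive columns, considered up to translation. We use three elementary facts.

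**(a)** The critical sites of a jump are bounded in number and lie in boundedly many consecutive columns, since their time differences belong to a fixed finite set. On a given bounded interval of $x$, each column contributes a bounded number of jumps.

**(b)** Every box occurs in every $J_\omega$ with bounded gaps. Indeed, it occurs for an open interval of $x$, and rotation by $\alpha$ modulo $\beta$ is minimal. Each $J_\omega$ is thus a strong limit of translates of any other, so all have the same spectrum, namely $\operatorname{supp}H_\infty\cup\{0\}$.

**(c)** There is a finite set $\mathcal X$ such that every box occurs in some $J_x$, $x\in\mathcal X$, at a position containing column $0$. To see this, decrease $x$ until a site in the columns of the box becomes critical, and translate that site to one of $dr$ representatives. In particular, there are $O(N)$ boxes with $N$ columns.

For a finite-range operator $Z$, put $Z^{(s)}=e^{s\nu}Ze^{-s\nu}$. Let $\mathcal Z_y$ be the Borel set of real $E\neq0$ such that, for each $s\in(0,y]$, the operators $J_\omega^{(s)}-E$ have inverses bounded uniformly in $\omega$.

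**Lemma 4.1.** *Almost every $E$ belongs to $\mathcal Z_y$ for some rational $y>0$.*

The proof borrows the counting of patterns from [2], the idea of repeated barriers from [22], and the use of a singular value gap from [8].

**Proof.** *First step: resolvents of boxes.* For a box $I$ with columns $[i,j]$, let $G_I$ be its resolvent at $E$, written in column blocks, and let $T_I=G_I(j,i)$. By (c), the boxes with $N$ columns have $O(N^2)$ eigenvalues in all. By the Borel–Cantelli lemma, for almost every $E$,

$$\|G_I\|\le c(E)N^4\quad\text{for every }N\text{ and every box with }N\text{ columns}. \tag{4.2}$$

We consider only such $E$. Write $h$ for a block $J_\omega(l+1,l)$, with $l$ dictated by its position in a product. For $i\le j'<j$, the resolvent identity gives

$$\begin{aligned}G_I(l,i)&=\big(1_{\{l=j'\}}-G_I(l,j'+1)h\big)T_{[i,j']}\qquad(l\ge j'),\\ G_I(j,j'+1)&=T_{[j'+1,j]}\big(1-hG_I(j',j'+1)\big).\end{aligned} \tag{4.3}$$

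For $i<i'\le j'<l\le j$, it gives

$$G_I(l,i)=G_I(l,j'+1)\,h\,T_{[i',j']}\,h\,G_{[i,j']}(i'-1,i). \tag{4.4}$$

*Second step: a dichotomy.* Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros. Let $\kappa_q(I)=\sigma_1(T_I)\cdots\sigma_q(T_I)$, the norm of the $q$-th exterior power of $T_I$. Let $\bar\kappa_q(N)$ be its maximum over boxes with $N$ columns. In the rest of this proof, $N$ is a power of two.

By (4.2) and (4.3),

$$\bar\kappa_q(2N)\le c(E)N^{4m}\bar\kappa_q(N)^2.$$

Thus a suitable constant multiple $a_N$ of $N^{4m}\bar\kappa_q(N)$ satisfies $a_{2N}\le a_N^2$. Either $\bar\kappa_q(N)$ decays exponentially, or $\inf_NN^{4m}\bar\kappa_q(N)>0$. Let $\mathcal E_q$ be the set of $E$ for which the second case holds.

By (4.4), if $I$ lies in the interior of a box $I'$ with $O(N)$ columns, then

$$\kappa_q(I')\le c(E)N^{8m}\kappa_q(I). \tag{4.5}$$

*Third step: a lower bound for all boxes.* We claim that

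$$\int_{\mathcal E_q}\log^+\big(1/\kappa_q(I)\big)\,dE\le c, \tag{4.6}$$

with $c$ independent of the box $I$.

Let $I_1,I_2,\dots$ be the $2|\mathcal X|$ boxes with columns $[1,N]$ or $[-N,-1]$ in the $J_x$, $x\in\mathcal X$. By (c), every box with $4N$ columns contains one of them in its interior. By (4.5), $\max_i\kappa_q(I_i)\ge c(E)N^{-12m}$ on $\mathcal E_q$.

By (b), each $I_i$ contains $\ell=\lfloor c_IN\rfloor$ copies of $I$, separated from each other and from the ends by at least one column. Iterating (4.4), we get

$$T_{I_i}=Y_{i,\ell}\,T_I\,Y_{i,\ell-1}\cdots T_I\,Y_{i,0},$$

where each $Y_{i,l}$ is a block of the resolvent of a box, multiplied by at most two factors $h$.

Boole's identity states that the Stieltjes transform of a finitely supported probability measure exceeds $\lambda$ in modulus on a real set of measure $2/\lambda$. By polarisation, $\int_{\mathbb R}\log^+\|Y_{i,l}\|\,dE\le c$. On $\mathcal E_q$ we have

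$$\log^+\frac1{\kappa_q(I)}\le\liminf_{N\to\infty}\frac m\ell\sum_{i,l}\log^+\|Y_{i,l}\|,$$

so Fatou's lemma proves (4.6).

Apply (4.6) to the boxes $[-N,N]$ of the $J_x$, $x\in\mathcal X$. Markov's inequality and the Borel–Cantelli lemma show that, for almost every $E\in\mathcal E_q$, these boxes satisfy $\kappa_q\ge e^{-\sqrt N}$ for all large dyadic $N$. By (c) and (4.5), all boxes with $N$ columns then satisfy $\kappa_q\ge e^{-o(N)}$.

Now let $q\ge0$ be the largest index with $E\in\mathcal E_q$. Using (4.2) and the decay of $\bar\kappa_{q+1}$, we find $c_0>0$ such that, uniformly over boxes with $N$ columns,

$$\sigma_{q+1}(T_I)\le e^{-c_0N}\ \text{ for large }N,\qquad\sigma_q(T_I)\ge e^{-o(N)}\ \text{ if }q\ge1. \tag{4.7}$$

*Fourth step: invertibility.* Consider the boxes $I=[1-N,0]$ and $I'=[1-N,N]$ of $J_\omega$. By (4.3), $T_{I'}=YT_I$ and $G_{I'}(0,1-N)=Y'T_I$, with $\|Y\|,\|Y'\|\le e^{o(N)}$.

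Let $Q$ project onto the first $q$ left singular vectors of $T_I$. By (4.7), $\|(1-Q)T_I\|\le e^{-c_0N}$ and, if $q\geq 1$, $\sigma_q(YQT_I)\ge e^{-o(N)}$. So $Y$ is bounded below by $e^{-o(N)}$ on the range of $Q$. Hence, for every vector $g$,

$$|G_{I'}(0,1-N)g|\le e^{o(N)}\big(|T_{I'}g|+e^{-c_0N}|g|\big). \tag{4.8}$$

Let $0<s<c_0$ and let $\varphi\in\ell^2$ be supported on the present sites. Put

$$f=(J_\omega^{(s)}-E)\varphi,\qquad\psi=e^{-s\nu}\varphi,\qquad g=-h\psi_{-N},\qquad a=|\varphi_{-N}|+|\varphi_N|+|\varphi_{N+1}|.$$

Solving the equation for $\psi$ in $I'$ gives, for $l\in I'$,

$$|\psi_l-G_{I'}(l,1-N)g|\le e^{-sN+o(N)}a+c_N\sum_{i\in I'}|f_i|.$$

Use this for $l=0$ and $l=N$, together with (4.8), $|\psi_N|\le e^{-sN}a$ and $|g|\le ce^{sN}a$. We obtain

$$|\varphi_0|\le e^{o(N)}\big(e^{-sN}+e^{-(c_0-s)N}\big)a+c_N\sum_{i\in I'}|f_i|.$$

Fix $N$ such that the coefficient of $a$ is at most $1/6$. The same inequality holds around every column, so $\|\varphi\|\le\frac12\|\varphi\|+c\|f\|$. Reversing the order of the columns transposes the $T_I$ and gives the same bound for the adjoint $J_\omega^{(-s)}-E$. On absent sites the operator is $-E$. $\square$

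We now introduce the kernels used in both theorems. Fix $y$. Each point of $\mathcal Z_y$ is the centre of a disc $\mathbb D\not\ni0$ such that $J^{(s)}_\omega-z$ is uniformly invertible for $z\in\mathbb D$ and $s\in[y/2,y]$. Omitting $\omega$, define the kernel

$$A(z)=e^{-s\nu}(J^{(s)}-z)^{-1}e^{s\nu}.$$

It is holomorphic in $s$ and invariant under imaginary shifts of $s$, hence independent of $s$. Therefore

$$|A(u,v)|\le ce^{-s(\nu(u)-\nu(v))},\qquad y/2\le s\le y. \tag{4.9}$$

The same argument with $s$ near $0$ gives the exponential decay of $G(z)=(J-z)^{-1}$ off the spectrum, as in [9]. Put

$$B=\tfrac12(A+A^\top),\qquad C=A-A^\top,\qquad M=G-B.$$

The kernels $A,B,C$ are real for real $z$. The kernel $M$ is defined on the upper half $\mathbb D^+$ of the disc. If $C(E)=0$, then (4.9) shows that $A(E)$ is a bounded inverse of $J-E$. Thus

$$C_\omega(E)=0\ \text{ for some }\omega\quad\Longrightarrow\quad E\notin\operatorname{supp}H_\infty. \tag{4.10}$$

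Let $\mathcal H$ be the Hilbert space with norm $\|e^{-y|\nu|}\psi\|$. If $J_\omega$ and $J_{\omega'}$ agree on the columns $[-N,N]$, then

$$\|A_\omega-A_{\omega'}\|_{\mathcal H\otimes\mathcal H}\le ce^{-c'N}. \tag{4.11}$$

This follows from the resolvent identity, using (4.9) with $s=y/2$ in one factor and $s=3y/4$ in the other. The same bound holds for $G$, with constants depending on $z\notin\mathbb R$.

Let $\mathcal C(z)$ be the space of solutions of $J\psi=z\psi$ in $\mathcal H$. It contains the vectors $C(\cdot,v)$ and $M(\cdot,v)$. Let $\chi=1_{\{\nu>0\}}$ and $\Theta=[J,\chi]$, an antisymmetric matrix with finite support. For $\psi\in\mathcal C$ we have $(J-z)\chi\psi=\Theta\psi$. Inverting $J^{(\mp y)}-z$ gives $\chi\psi=A^\top\Theta\psi$ and $(1-\chi)\psi=-A\Theta\psi$. Hence

$$-C\Theta\ \text{ is a finite-rank projection of }\mathcal H\text{ onto }\mathcal C,\text{ holomorphic in }z. \tag{4.12}$$

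**Lemma 4.2.** *For every $\omega$ and almost every $E\in\mathcal Z_y$, we have $M_\omega(E+i0)=iP_\omega(E)$, where $P_\omega=\operatorname{Im}G_\omega(E+i0)$ is a non-negative kernel. Moreover,*

$$C\Theta P=P\Theta C=-P,\qquad C\Theta C=-C,\qquad C=4P\Theta P. \tag{4.13}$$

This is a form of Kotani's reflectionless property [16,17]. The convexity used below is analogous to that in [1], and the passage to every $\omega$ follows the weak convergence idea of [16,19].

**Proof.** On bounded measurable families of operators on the present sites that satisfy (4.1) for $\xi\in\mathbb Z\alpha+\mathbb Z\beta$, the formula

$$\tau(Z)=\int_0^\beta\sum_{u\text{ present},\ \nu(u)=0}Z_x(u,u)\,dx$$

defines a finite trace, and $\tau f(J)=\tau(1)\int f\,dH_\infty$. For almost every $E$, $\operatorname{Im}\tau G(E+i\eta)$ stays bounded as $\eta\downarrow0$. Fix such an $E\in\mathcal Z_y$.

*First step: a non-negative pluriharmonic function.* Let $Q$ be a real symmetric finite-range family as above, with $0\le Q\le1$. For $\zeta\in\mathbb C^2$, put

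$$Z=\big(J-E-\zeta_1Q-\zeta_2(1-Q)\big)^{(s)},\qquad\Phi(\zeta,s)=\lim_{\varepsilon\downarrow0}\tfrac12\tau\log(Z^*Z+\varepsilon).$$

This is the logarithm of the Fuglede–Kadison determinant of $Z$. With $Z'=\partial_sZ$,

$$\partial_s\partial_{\bar s}\,\tau\log(Z^*Z+\varepsilon)=\varepsilon\,\tau\big((Z^*Z+\varepsilon)^{-1}Z'^*(ZZ^*+\varepsilon)^{-1}Z'\big)\ge0.$$

An imaginary shift of $s$ conjugates $Z$ by a diagonal unitary and leaves these traces unchanged. So $\Phi$ is convex in real $s$. It is also even, by transposition.

Where $Z$ is invertible, $\Phi$ is pluriharmonic and $d\Phi=\operatorname{Re}\tau(Z^{-1}dZ)$. There, $\tau(Z^{-1}Z')$ is holomorphic in $(\zeta,s)$. It is real because $\Phi$ does not depend on $\operatorname{Im}s$, so it is locally constant. Thus $\Phi$ has a constant slope $\varkappa$ in $s$ near $\{0\}\times(0,y]$.

For small $\zeta\in(\mathbb C^+)^2$, $Z$ is invertible at both $s=0$ and $s=y$. The function

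$$\Psi(\zeta)=\Phi(\zeta,0)-\Phi(\zeta,y)+\varkappa y$$

is therefore pluriharmonic, and it is non-negative by convexity. For any $s\in(0,y)$ and small enough $\zeta$,

$$\Psi(\zeta)=\Phi(\zeta,0)-\Phi(\zeta,s)+\varkappa s\le\varkappa s.$$

So $\Psi(\zeta)\to0$ as $\zeta\to0$. Differentiation gives

$$\frac d{d\eta}\Psi(i\eta,i\eta)=\operatorname{Im}\tau M(E+i\eta),\qquad\frac{\partial\Psi}{\partial\operatorname{Re}\zeta_1}(i\eta,i\eta)=-\operatorname{Re}\tau\big(QM(E+i\eta)\big).$$

In particular, $\Psi(i\eta,i\eta)=O(\eta)$.

*Second step: the tangential derivative vanishes.* Write $\Psi=\operatorname{Im}f$ with $f$ holomorphic. By Harnack's inequality, $\Psi(\eta\zeta)=O(\eta)$ locally uniformly in $\zeta\in(\mathbb C^+)^2$, so $(\nabla f)(\eta\zeta)$ is locally bounded. Thus $f(i\eta,i\eta)$ has a real limit, which we may take to be $0$, and the functions $f_\eta(\zeta)=f(\eta\zeta)/\eta$ form a normal family.

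We use the Julia–Carathéodory theorem in the following form. If $g$ is holomorphic in an upper half-disc centred at $0$, with $\operatorname{Im}g\ge0$ and $g(i\eta)=O(\eta)$, then $g(i\eta)/(i\eta)$ has a real limit.

Apply it to $g(w)=f(wv)$ for $v\in(0,\infty)^2$. Every limit point of $(f_\eta)$ is purely imaginary on $i(0,\infty)^2$, so its partial derivatives at $(i,i)$ are real. It follows that

$$\operatorname{Re}\tau\big(QM(E+i\eta)\big)\to0.$$

*Third step: almost every $x$.* By linearity, the restriction $0\le Q\le1$ can be dropped. Fix $u,v$ and a measurable set $O$ of points $x$ at which both are present. Taking

$$Q_x=\sum_\xi1_O(x+\xi)\big(\delta_{u+\xi}\delta_{v+\xi}^\top+\delta_{v+\xi}\delta_{u+\xi}^\top\big)$$

gives $\int_O\operatorname{Re}M_x(E+i\eta)(u,v)\,dx\to0$. Finite boundary values exist for almost every $(x,E)$. Since $O$ is arbitrary, the theorems of Egorov and Fubini show that $\operatorname{Re}G_x(E+i0)=B_x(E)$ for almost every $(x,E)\in\mathbb R\times\mathcal Z_y$.

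*Fourth step: every $\omega$.* Approach $\omega$ from the appropriate side by points $x_j$ for which this holds for almost every $E\in\mathcal Z_y$. For a real finitely supported $\varphi\ne0$, put $g_j=\varphi^\top G_{x_j}\varphi$ and $b_j=\varphi^\top B_{x_j}\varphi$, and define $g,b$ likewise from $\omega$. By (4.11), $g_j\to g$ on $\mathbb C^+$ and $b_j\to b$ on $\mathcal Z_y$.

For rational $\lambda$, the harmonic functions $\arg(g_j-\lambda)\in(0,\pi)$ converge, so their boundary values converge weakly-* to those of $\arg(g-\lambda)$. At almost every $E\in\mathcal Z_y$ with $b(E)>\lambda$, they are eventually at most $\pi/2$. Hence $\operatorname{Re}g(E+i0)\ge\lambda$ almost everywhere on this set. The opposite inequality holds where $b<\lambda$. So $\operatorname{Re}g=b$ almost everywhere on $\mathcal Z_y$, and polarisation gives $M=iP$.

The first two relations in (4.13) follow from (4.12) and transposition. For the third, note that $Z\Theta Z=[\chi,Z]$ for each of $Z=G,A,A^\top$. Taking the real part of the first identity and averaging the other two, we get

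$$B\Theta B-P\Theta P=[\chi,B]=B\Theta B+\tfrac14C\Theta C.\qquad\square$$

### 4.3. Proof of Theorem 2.2

By Lemma 4.1 and a countable covering, it suffices to consider $E\in\mathcal Z_y\cap\mathbb D$, where this set has positive measure. By (4.12), we may take the discs so small that $\mathcal C_0(z)$ has a holomorphic basis which is real for real $z$. We apply Lemma 4.2 to $\omega=0$ and to both sides of the countably many jumps.

*First step: crossing one jump.* At a jump $x$, use the subscripts $+$ and $-$ for $x$ and $x-$. Put $D=J_+-J_-$, which has finite support. We claim that, on $\mathbb D^+$,

$$M_+=RM_-R^\top\quad\text{for both }R=1-A_+D\text{ and }R=1-A_+^\top D. \tag{4.14}$$

Take $R=1-A_+D$ and $\Pi=G-A$. The resolvent identities give

$$R\Pi_-(1-DG_+)=\Pi_+,\qquad R\Pi_-=\Pi_+(1+DG_-).$$

Since $1-DG_+=R^\top-D\Pi_+^\top$, we obtain

$$Z:=R\Pi_-R^\top-\Pi_+=\Pi_+Y\Pi_+^\top,\qquad Y=(1+DG_-)D,$$

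and $Y$ has finite support.

Now take boundary values at a point where Lemma 4.2 holds. There $\Pi=iP-C/2$ is anti-Hermitian and $R$ is real, so $Z$ is anti-Hermitian. Therefore

$$Z=\Pi_+Y\Pi_+^\top=-\Pi_+^\top Y^*\Pi_+.$$

By (4.13), $\Pi\Theta\Pi=\Pi$ and $\Pi\Theta\Pi^\top=0$. Left multiplication by $\Pi_+\Theta_+$ fixes one of these expressions and annihilates the other, so $Z=0$.

Taking imaginary parts gives $P_+=RP_-R^\top$. So both sides of (4.14) have the same non-tangential limits on a set of positive measure. By the Luzin–Privalov uniqueness theorem, they agree on $\mathbb D^+$. The second choice of $R$ is treated by exchanging $\Pi$ and $\Pi^\top$.

*Second step: crossing all jumps.* Let $n_x$ be the column of a critical site of the jump $x$. Put $\tilde A=A_+$ if $n_x\le0$ and $\tilde A=A_+^\top$ otherwise, and define

$$R_x=1+\tilde ADC_-\Theta_-.$$

By (4.12), $R_x$ acts as $1-\tilde AD$ on $\mathcal C_-$, so $M_x=R_xM_{x-}R_x^\top$.

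By (4.9), $DC_-\Theta_-\psi$ has size at most $ce^{y|n_x|/2}\|\psi\|_{\mathcal H}$. By the choice of $\tilde A$, a unit vector supported near column $n_x$ is sent to a vector of $\mathcal H$-norm at most $ce^{-y|n_x|}$. Thus

$$\|R_x-1\|_{\mathcal H\to\mathcal H}\le ce^{-y|n_x|/2}.$$

By (a), the ordered product $U_x$ of these operators over the jumps in $(0,x]$ converges in norm. It is holomorphic on all of $\mathbb D$, real for real $z$, and uniformly bounded for $0\le x\le\beta$.

Only $O(N)$ jumps in $(0,x]$ have a critical site in the columns $[-N,N]$. Between two consecutive ones, $M$ varies by $O(e^{-c'N})$, by (4.11). Letting $N\to\infty$, we get

$$M_x=U_xM_0U_x^\top\quad\text{on }\mathbb D^+.$$

*Third step: perturbing $E$.* Consider the following linear equations for a symmetric kernel $V\in\mathcal C_0(z)\otimes\mathcal C_0(z)$:

$$V(u+\xi,v+\xi)=(U_\xi VU_\xi^\top)(u,v),\qquad u,v\in\mathcal L,\quad\xi\in(\mathbb Z\alpha+\mathbb Z\beta)\cap[0,\beta). \tag{4.15}$$

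In our basis there are finitely many unknowns, and the coefficients are holomorphic on $\mathbb D$ and real on the real axis. Take a largest minor that is not identically zero. Outside its discrete set of zeros, the solution space varies continuously with $z$.

By (4.1) and the second step, $M_0(z)$ solves (4.15) on $\mathbb D^+$. By (4.12), its coordinates are determined by finitely many of its entries, so we may pass to the boundary. Hence $P_0(E)$ is a real solution for almost every $E\in\mathcal Z_y\cap\mathbb D$.

Let such an $E$ lie in $\operatorname{supp}H_\infty$ and avoid the zeros of the minor. By (4.10), $\mathcal C_0(E)\ne\{0\}$. The matrix of $P_0(E)$ in our basis is non-negative. It is invertible because $C=4P\Theta P$ has range $\mathcal C$. Therefore (4.15) has a positive definite solution $V$ at every real $E'$ near $E$.

Every site can be written $u+\xi$ with $\nu(u)=0$ and $\xi\in[0,\beta)$. So (4.15) shows that the diagonal of $V$ is bounded. Writing $V=\sum\psi_i\psi_i^\top$, we obtain a non-zero bounded solution of $J_0\psi=E'\psi$, supported on the present sites. Either it is an eigenvector or its truncations form a Weyl sequence. Thus $E'\in\operatorname{supp}H_\infty$, and $E$ is an interior point.

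Finally, for each $x$ and almost every $E\in\operatorname{supp}H_\infty$, (4.10) and (4.13) give $P_x(E)\ne0$. By Fubini's theorem, (4.1) and Fatou's lemma, $\liminf_{\eta\downarrow0}\operatorname{Im}\tau G(E+i\eta)>0$ for almost every such $E$. This is the assertion on the density. $\square$

### 4.4. Proof of Theorem 2.3

Fix $E\in\mathcal Z_y$ at which Lemma 4.2 holds on both sides of every jump. By (N), each jump has exactly one critical site $o$, which enters or leaves. Here we use the subscript $+$ for the side on which $o$ is present and $-$ for the other.

Let $h$ be the vector of off-diagonal entries $J_+(\cdot,o)$. Put $g=G_+(E+i0)(o,o)$ and $a=A_+(E)(o,o)$. The Schur complement formula gives

$$g^{-1}=J_+(o,o)-E-h^\top G_-h,\qquad a^{-1}=J_+(o,o)-E-h^\top A_-h.$$

Lemma 4.2, applied on each side, yields $\operatorname{Re}g=a$ and $\operatorname{Re}g^{-1}=a^{-1}$. Hence $|g|^2=a^2$, so $P_+(o,o)=\operatorname{Im}g=0$.

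Since $P_+$ is non-negative, $P_+(o,\cdot)=0$. By (4.13), $C_+(o,\cdot)=0$, that is, $A_+(o,u)=A_+(u,o)$ for all $u$. In the identity

$$A_-(u,v)=A_+(u,v)-a^{-1}A_+(u,o)A_+(o,v),\qquad u,v\ne o,$$

the last term is therefore symmetric. Also $C_-(o,\cdot)=0$, because $o$ is absent on that side. Thus $C_x=C_{x-}$ at every jump.

Now fix $u,v$ and $x<x'$. Cut $[x,x']$ at the $O(N)$ jumps with a critical site in the columns $[-N,N]$. By (4.11),

$$|C_x(u,v)-C_{x'}(u,v)|\le cNe^{-c'N}\to0.$$

So $C_x(u,v)$ does not depend on $x$. For large $x$ the site $u$ is absent and $C_x(u,v)=0$. Hence $C=0$, and $E\notin\operatorname{supp}H_\infty$ by (4.10). By Lemma 4.1, this applies to almost every $E$. $\square$

### 4.5. Proof of Proposition 2.4

Suppose that some box contains no path of links from its first to its last column. By (b), every $J_x$ is then a direct sum of blocks of bounded size, and $H_\infty$ has finite support.

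Otherwise, a box $I$ with $N$ columns contains a pair of sites at graph distance $l$ for each $l<N$. The corresponding entry of the $l$-th power of its matrix is positive, while those of lower powers vanish. So the minimal polynomial has degree at least $N$, and $I$ has at least $N$ distinct eigenvalues.

Let $\lambda$ be an atom of $H_\infty$, and let $Q_x$ be the eigenprojection of $J_x$ at $\lambda$ on the present sites. Restrict its range to $I$ and the two adjacent columns. The resulting space has dimension at least $\sum_{u\in I}Q_x(u,u)$. Its elements that vanish on the two extra columns solve the eigenvalue equation in $I$. So the multiplicity of $\lambda$ in $I$ is at least $\sum_{u\in I}Q_x(u,u)-2m$.

Apply this to distinct atoms $\lambda_1,\dots,\lambda_l$, count the distinct eigenvalues, and integrate over $x\in[0,\beta)$:

$$\beta N\le\beta l(2m+1)+N\tau(1)\Big(1-\sum_{i\le l}H_\infty(\{\lambda_i\})\Big).$$

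Letting $N\to\infty$ shows that the continuous part has mass at least $\beta/\tau(1)$.

Now suppose that a connected subnetwork of rank two has $\ell=\sum|\theta_e|<1/4$. A rooted spanning tree provides two fundamental closed walks with rationally independent total lags $\xi_1>0>\xi_2$. Their partial lags are at most $\ell$ in modulus. Start from the root at time $1/2$. At each return, follow the first walk if the time is at most $1/2$, and the second otherwise. All times visited lie within $2\ell$ of $1/2$, and the return times are distinct. So some $J_x$ has an infinite connected component, which excludes the first case. $\square$

### 4.6. Proof of Proposition 2.5

We use the following bound [11]. The singular values of an $n\times q$ standard Gaussian matrix, $q\le n$, all lie within $\sqrt q+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

For $\gamma<1$ it gives, almost surely,

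$$\big((1-\sqrt\gamma)^2-o(1)\big)\Sigma_p\le S_p\le\big((1+\sqrt\gamma)^2+o(1)\big)\Sigma_p.$$

So $\operatorname{supp}F_\gamma$ is within Hausdorff distance $c\sqrt\gamma$ of the compact null set $\operatorname{supp}H_\infty$. Both assertions follow. $\square$

### 4.7. Proof of Proposition 3.1

We take $\alpha_0=\theta^0_2-\theta^0_1$, $\beta=\theta^0_3-\theta^0_1$, $\phi_X=0$, $\phi_Y=\theta_1^0$ and $r=1$. By Theorem 2.3, almost every $E$ lies outside $\operatorname{supp}H_\infty\cup\{0\}$ and satisfies (4.2). Fix such an $E$.

*First step: all boxes have a common gap at $E$.* Let $\psi$ be a unit eigenvector of a box, with eigenvalue $\lambda$ near $E$, and extend it by zero. Then $(J_\omega-\lambda)\psi$ is supported on the two adjacent columns. So $\psi$ decays exponentially away from the ends, uniformly in the box.

If the box has more than $2N$ columns, the restriction of $\psi$ to the first or the last $N$ columns has norm at least $1/2$ and is an approximate eigenvector with error $ce^{-c'N}$. By (4.2), $|\lambda-E|\ge c(E)^{-1}N^{-4}-ce^{-c'N}$, which is positive for a fixed large $N$. Hence the $G_I$ are uniformly bounded. As in (4.9), they have uniform exponential decay.

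*Second step: an approximate diagonalisation.* Let $R$ have block column $l$ equal to $G_{[l-N,l]}(\cdot,l)$, extended by zero. Applying $J-E$ to it gives the identity in column $l$, a term in column $l+1$, and a term $O(e^{-c'N})$ in column $l-N-1$. Since $R$ is block triangular and $R^\top(J-E)R$ is symmetric, the latter is block diagonal up to entries $O(e^{-c'N})$.

Its diagonal blocks $G_{[l-N,l]}(l,l)$ have bounded inverses, by the first step and the Schur complement formula. Multiply each block column of $R$ on the right by a bounded matrix, depending only on the box, that reduces this block to a diagonal matrix of signs.

These kernels satisfy (4.1), so they define operators on $L^2([0,1);\mathbb R^2)$ in the same way as $J$ corresponds to $\mathcal W$. We obtain

$$R^\top(\mathcal W-E)R=\Delta+\mathcal R, \tag{4.16}$$

where $\Delta$ is multiplication by step functions with values $\pm1$. Each operator here is a finite sum of shifts multiplied by step functions. All shifts and breakpoints are integer combinations of $1,\theta^0_1,\theta^0_2,\theta^0_3$. The sup norms of the coefficients of $\mathcal R$ add up to $O(Ne^{-c'N})$. Fix $N$ so that this sum is at most $1/2$.

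*Third step: counting.* Replace $\theta^0$ by $k/p$ in every shift and breakpoint. By rational independence this is well defined. When $k/p$ is close to $\theta^0$, the finitely many breakpoints involved keep their order. So (4.16) remains true, with $\|\mathcal R\|\le1/2$ and $\|R\|\le c$.

All the new operators preserve the $2p$-dimensional space of functions that are constant on the grid cells, and $\mathcal W$ acts there as $\Sigma(p,k)$. Hence $\Sigma(p,k)-E$ has a uniformly bounded inverse. By Sylvester's law, it has as many negative eigenvalues as $\Delta$. This number is $p$ times a sum of differences of breakpoints, so it has the form $b_0p+b\cdot k$.

*Fourth step: the vectors $b(E)$ span $\mathbb R^3$.* The matrix $\Sigma(p,k)$ is a principal submatrix of $\Sigma(p+1,k)$, so $0\le b_0\le2$ by interlacing.

Let $\mathbf 1=(1,1,1)$. Replacing $k$ by $k+\mathbf 1$ amounts to moving the observation window of $Y$ by one cell. So $\Sigma(p,k)$ and $\Sigma(p,k+\mathbf 1)$ are principal submatrices of one matrix of size $2p+1$. Their counting functions differ by at most one, and $|b\cdot\mathbf 1|\le1$.

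By Proposition 2.1, $b_0+b\cdot\theta^0=2H_\infty((-\infty,E])$. By Proposition 2.4, this takes infinitely many values in $[0,2]$. Infinitely many of them share the same $b_0$ and the same $b\cdot\mathbf 1$. Their differences form an infinite bounded subset of $\Gamma$, which cannot lie in a cyclic subgroup. So the differences of the corresponding vectors $b$ span the plane $\mathbf 1^\perp$.

It remains to find $E$ with $b(E)\cdot\mathbf 1\ne0$. A direct count gives

$$\operatorname{Tr}\Sigma(p,k)^2-\operatorname{Tr}\Sigma(p,k+\mathbf 1)^2=2(K^0)^4\sum_j(\rho^0_j)^2>0.$$

The left side is the integral of $2E$ against the difference of the two counting functions. As $p\to\infty$ and $k/p\to\theta^0$, this difference is bounded by one, has uniformly bounded support, and tends to $b(E)\cdot\mathbf 1$ for almost every $E$. By dominated convergence, $\int2E\,b(E)\cdot\mathbf 1\,dE>0$. $\square$

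### 4.8. Proof of Theorem 3.2

A link contributes $w_e(1-|j-i-p\theta_e|)_+$ to the entry of $\Sigma_p$ between $(a_e,i)$ and $(b_e,j)$. Hence $\|\Sigma_p-\Sigma(p,k)\|\le c\varepsilon$, and also $|k/p-\theta^0|\le2\varepsilon$.

The Gaussian bound of Section 4.6, with $q=2p$ and $t=\sqrt{2p}$, gives $\|S_p-\Sigma_p\|\le c\sqrt\varepsilon$ with probability at least $1-2e^{-p}$. For small $\varepsilon$, Weyl's inequality and Proposition 3.1 show that $S_p$ then has exactly $b_0(E_i)p+b(E_i)\cdot k$ eigenvalues below each $E_i$. Thus $\hat k=k$. $\square$

## References

[1] A. Avila, Global theory of one-frequency Schrödinger operators, *Acta Mathematica* 215 (2015) 1–54.

[2] A. Avila, D. Damanik, Z. Zhang, Singular density of states measure for subshift and quasi-periodic Schrödinger operators, *Communications in Mathematical Physics* 330 (2014) 469–498.

[3] Z.D. Bai, J.W. Silverstein, Exact separation of eigenvalues of large dimensional sample covariance matrices, *Annals of Probability* 27 (1999) 1536–1555.

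[4] R. Band, G. Sofer, Zero measure Cantor spectrum for aperiodic metric tiling graphs, arXiv:2610.02650, 2026.

[5] S. Beckus, F. Pogorzelski, Spectrum of Lebesgue measure zero for Jacobi matrices of quasicrystals, *Mathematical Physics, Analysis and Geometry* 16 (2013) 289–308.

[6] J. Bellissard, A. Bovier, J.-M. Ghez, Gap labelling theorems for one dimensional discrete Schrödinger operators, *Reviews in Mathematical Physics* 4 (1992) 1–37.

[7] J. Bellissard, B. Iochum, E. Scoppola, D. Testard, Spectral properties of one dimensional quasi-crystals, *Communications in Mathematical Physics* 125 (1989) 527–543.

[8] J. Bochi, N. Gourmelon, Some characterizations of domination, *Mathematische Zeitschrift* 263 (2009) 221–231.

[9] J.-M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Communications in Mathematical Physics* 34 (1973) 251–270.

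[10] D. Damanik, D. Lenz, Zero-measure Cantor spectrum for Schrödinger operators with low-complexity potentials, *Journal de Mathématiques Pures et Appliquées* 85 (2006) 671–686.

[11] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: *Handbook of the Geometry of Banach Spaces*, vol. I, North-Holland, 2001, pp. 317–366.

[12] L. Ge, S. Jitomirskaya, J. You, Kotani theory, Puig's argument, and stability of the ten martini problem, arXiv:2308.09321, 2023.

[13] T. Hayashi, Y. Koike, Wavelet-based methods for high-frequency lead-lag analysis, *SIAM Journal on Financial Mathematics* 9 (2018) 1208–1248.

[14] M. Hoffmann, M. Rosenbaum, N. Yoshida, Estimation of the lead-lag parameter from non-synchronous data, *Bernoulli* 19 (2013) 426–461.

[15] I.G. Kawaller, P.D. Koch, T.W. Koch, The temporal price relationship between S&P 500 futures and the S&P 500 index, *Journal of Finance* 42 (1987) 1309–1329.

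[16] S. Kotani, Jacobi matrices with random potentials taking finitely many values, *Reviews in Mathematical Physics* 1 (1989) 129–133.

[17] S. Kotani, B. Simon, Stochastic Schrödinger operators and Jacobi matrices on the strip, *Communications in Mathematical Physics* 119 (1988) 403–429.

[18] V.A. Marčenko, L.A. Pastur, Distribution of eigenvalues in certain sets of random matrices, *Matematicheskii Sbornik* 72 (1967) 507–536.

[19] C. Remling, The absolutely continuous spectrum of Jacobi matrices, *Annals of Mathematics* 174 (2011) 125–171.

[20] C.Y. Robert, M. Rosenbaum, On the limiting spectral distribution of the covariance matrices of time-lagged processes, *Journal of Multivariate Analysis* 101 (2010) 2434–2451.

[21] J.W. Silverstein, Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices, *Journal of Multivariate Analysis* 55 (1995) 331–339.

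[22] B. Simon, T. Spencer, Trace class perturbations and the absence of absolutely continuous spectra, *Communications in Mathematical Physics* 125 (1989) 113–125.

[23] A. Sütő, Singular continuous spectrum on a Cantor set of zero Lebesgue measure for the Fibonacci Hamiltonian, *Journal of Statistical Physics* 56 (1989) 525–531.
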